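\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\bf A short proof of the error bound for a randomized tensor train approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the error bound of Che, Wei and Yan for a randomized tensor train (TT) algorithm that keeps the leading left singular vectors of oversampled Gaussian sketches. Firstly, we bound the error deterministically through the unfoldings of the input tensor, without decomposing the random matrices formed during the sweep. Secondly, we finish the proof with two elementary Gaussian estimates. The argument needs no pseudoinverse construction, no interlacing, no conditioning on earlier steps and no quoted random matrix theorem. It gives the original bound with the original failure probability, as well as a bound that is independent of the dimensions of the tensor. We finally apply the same inequality to Khatri-Rao test matrices and to any number of power iterations.
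\end{abstract}

\section{Introduction}

The tensor train (TT) decomposition \cite{Ose} represents a high-order tensor by a chain of third-order cores. In the fixed TT-rank problem, the sizes of the cores are prescribed and one seeks an accurate approximation of this form. TT-SVD \cite{Ose,OT} finds a quasi-optimal one by a sweep of truncated singular value decompositions (SVDs), and randomized algorithms replace each SVD by a computation on a small sketch.

Huber {\it et al.} \cite{HSW} based such an algorithm on the range finder of Halko {\it et al.} \cite{HMT}, and Cazeaux {\it et al.} \cite{CDF} analyzed a sweep with structured test matrices. These analyses project onto the whole range of each sketch. Che, Wei and Yan \cite{CWY} keep only the leading left singular vectors of the sketch, so that oversampling does not enlarge the cores. Their main error estimate \cite[Theorem 4.4]{CWY} covers Gaussian test matrices. Its proof follows the method of \cite{MRT,CWY20}, which constructs an auxiliary matrix that maps the sketch back to the sketched matrix, and it relies on two theorems of Litvak {\it et al.} \cite{LPRT}. For a single matrix, Amsel {\it et al.} \cite{Amsel} and Yesypenko \cite{Yes} have since given explicit bounds for the same truncation. Their arguments are the closest to ours, and we compare them in Section \ref{sec:compare}.

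{\bf The first objective} of this paper is to prove \cite[Theorem 4.4]{CWY} from first principles in as few steps as we can. {\bf The second objective} is to see what the same argument gives for the other fixed TT-rank variants in \cite{CWY}. Our contributions are the following.
\begin{enumerate}
\item We prove a deterministic bound (Theorem \ref{thm:det}) in which each test matrix is multiplied only by nonrandom matrices. This is the main simplification.
\item We deduce \cite[Theorem 4.4]{CWY} for every admissible choice of its constants (Theorem \ref{thm:main}). Any oversampling $R\geq1$ is allowed, the test matrices may depend on one another, and the dimensions of the tensor can be removed from the bound.
\item We obtain a bound for Khatri-Rao test matrices and, for Gaussian ones, a bound for any number of power iterations, a case left open in \cite[Section 7]{CWY}. These take the place of \cite[Theorems 4.7 and 4.9]{CWY}, whose printed statements need correction (Remarks \ref{rem:kr} and \ref{rem:second}).
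\end{enumerate}

\subsection{Notations and organizations}

Tensors are written in calligraphic letters, and matrices and vectors in bold letters. A matrix is orthonormal if its columns are, and standard Gaussian if its entries are independent $N(0,1)$ variables. The singular values of $\m M$ are $\sigma_1(\m M)\geq\sigma_2(\m M)\geq\cdots$. The symbols $\otimes$ and $\odot$ denote the Kronecker product and the Khatri-Rao (columnwise Kronecker) product. In every reshaping, the first index varies fastest.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:alg} recalls the algorithms and splits their error into one term per step. The main theorem is proved in Section \ref{sec:gauss}, and the rest of Section \ref{sec:theory} contains the extensions and the comparison. Section \ref{sec:concl} concludes the paper.

\section{Preliminaries}
\label{sec:pre}

We use the Eckart-Young theorem in the form
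\begin{equation}\label{eq:EY}
\Delta_{\mu+1}(\m M):=\Big(\sum_{k>\mu}\sigma_k(\m M)^2\Big)^{1/2}
=\min_{{\rm rank}(\m Y)\leq\mu}\|\m M-\m Y\|_F .
\end{equation}
The length $\chi_k$ of a standard Gaussian vector in $\RR^k$ satisfies
\begin{equation}\label{eq:chi}
\EE\exp(\chi_k^2/4)=2^{k/2},\qquad
\EE\chi_k^r=2^{r/2}\,\frac{\Gamma((k+r)/2)}{\Gamma(k/2)}\quad(r>-k).
\end{equation}

\subsection{TT decomposition}

Let $\mu_0=\mu_N=1$. Cores $\cQ_n\in\RR^{\mu_{n-1}\times I_n\times\mu_n}$, $n=1,\dots,N$, define a tensor $\cB$ through the matrix products
\begin{equation}\label{eq:TT}
\cB(i_1,\dots,i_N)=\cQ_1(:,i_1,:)\,\cQ_2(:,i_2,:)\cdots\cQ_N(:,i_N,:).
\end{equation}

Fix $\cA\in\RR^{I_1\times\dots\times I_N}$. Put $J_n=I_{n+1}\cdots I_N$, with $J_N=1$, and let $\m A_{([n])}$ be $\cA$ reshaped as an $I_1\cdots I_n\times J_n$ matrix. For $n=1,\dots,N-1$, the target ranks satisfy $1\leq\mu_n<\min\{\mu_{n-1}I_n,J_n\}$. Let the orthonormal matrix $\m V_n\in\RR^{J_n\times\mu_n}$ consist of $\mu_n$ leading right singular vectors of $\m A_{([n])}$, and set
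\begin{equation}\label{eq:tail}
\m T_n=\m A_{([n])}(\m I-\m V_n\m V_n^\top),\qquad
\varepsilon_n=\|\m T_n\|_F=\Delta_{\mu_n+1}(\m A_{([n])}).
\end{equation}
The matrices $\m V_n$ and $\m T_n$ depend only on the input, so they are not random.

\section{Randomized algorithms for the fixed-TT-rank problem}
\label{sec:alg}

Let the integer $R\geq1$ be the oversampling parameter and put $L_n=\mu_n+R$. The two algorithms of \cite[Section 3]{CWY} share the framework of Algorithm \ref{alg}. Their sketches are, respectively,
\begin{align}
\m Z_n&=(\m A_n\m A_n^\top)^q\m A_n\Om_n, &&\Om_n\in\RR^{J_n\times L_n}, &&q\geq0,\label{eq:first}\\
\m Z_n&=(\m A_n\m A_n^\top)^q\Om_n, &&\Om_n\in\RR^{\mu_{n-1}I_n\times L_n}, &&q\geq1.\label{eq:second}
\end{align}
The main theorem concerns (\ref{eq:first}) with $q=0$, that is, $\m Z_n=\m A_n\Om_n$.

\begin{algorithm}[htb]
\caption{Randomized TT approximation \cite[Algorithms 2 and 3]{CWY}}
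\label{alg}
\begin{algorithmic}[1]
\STATE Put $\m A_1=\m A_{([1])}$.
\FOR{$n=1,\dots,N-1$}
\STATE Draw a test matrix $\Om_n$ and form the sketch $\m Z_n$.
\STATE Take an orthonormal $\m Q_n\in\RR^{\mu_{n-1}I_n\times\mu_n}$ of leading left singular vectors of $\m Z_n$, so that $\|\m Z_n-\m Q_n\m Q_n^\top\m Z_n\|_F=\Delta_{\mu_n+1}(\m Z_n)$.
\STATE Put $\m A_{n+1}={\rm reshape}(\m Q_n^\top\m A_n,[\mu_nI_{n+1},J_{n+1}])$.
\ENDFOR
\STATE Reshape $\m Q_1,\dots,\m Q_{N-1},\m A_N$ into cores $\cQ_1,\dots,\cQ_N$ and return $\cB$ from (\ref{eq:TT}).
\end{algorithmic}
\end{algorithm}

We write $\m P_n=\m I-\m Q_n\m Q_n^\top$. The next lemma is familiar from the analysis of TT-SVD \cite{Ose,OT}.

\begin{lemma}\label{lem:sweep}
There are orthonormal matrices $\m W_n$ with $\m A_n=\m W_n^\top\m A_{([n])}$, and
\begin{equation}\label{eq:split}
\|\cA-\cB\|_F^2=\sum_{n=1}^{N-1}\|\m P_n\m A_n\|_F^2 .
\end{equation}
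\end{lemma}

\begin{proof}
Let $\m W_1=\m I_{I_1}$ and $\m W_{n+1}=\m I_{I_{n+1}}\otimes(\m W_n\m Q_n)$. These matrices are orthonormal. Reshaping $(\m W_n\m Q_n)^\top\m A_{([n])}$ gives $\m W_{n+1}^\top\m A_{([n+1])}$, so the first claim follows by induction. The matrix $\m W_n\m Q_n$ is the contraction of the first $n$ cores. Hence $\m B_{([N])}=\m W_N\m A_N=\m W_N\m W_N^\top\m A_{([N])}$ is an orthogonal projection of $\m A_{([N])}$, and
\[
\|\cA-\cB\|_F^2=\|\m A_1\|_F^2-\|\m A_N\|_F^2
=\sum_{n=1}^{N-1}\big(\|\m A_n\|_F^2-\|\m Q_n^\top\m A_n\|_F^2\big),
\]
which is (\ref{eq:split}).
\end{proof}

\section{Theoretical analysis}
\label{sec:theory}

\subsection{The case of standard Gaussian matrices}
\label{sec:gauss}

We begin with two standard Gaussian estimates, which we prove in full.

\begin{lemma}\label{lem:upper}
Let $\m T$ be a fixed matrix with $J$ columns and let $\Om\in\RR^{J\times L}$ be standard Gaussian. For $t>0$,
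\[
\PP\big(\|\m T\Om\|_F^2>(2L+4t)\|\m T\|_F^2\big)\leq e^{-t}.
\]
\end{lemma}

\begin{proof}
We may assume that $\|\m T\|_F=1$. Summing over the rows of $\m T$ shows that $\|\m T\Om\|_F^2$ is a convex combination of $\chi_L^2$ variables. Convexity and (\ref{eq:chi}) give $\EE\exp(\|\m T\Om\|_F^2/4)\leq2^{L/2}\leq e^{L/2}$. Now apply Markov's inequality.
\end{proof}

The bound of \cite{CWY} is expressed through constants $b_n,b_n'>0$ such that
\begin{equation}\label{eq:b}
\PP\big(\sigma_{\mu_n}(\m G)\leq b_n\sqrt{L_n}\big)\leq e^{-b_n'L_n}
\quad\text{for standard Gaussian }\m G\in\RR^{\mu_n\times L_n}.
\end{equation}
Our proof works for every such pair, including the pair that \cite{CWY} takes from \cite{LPRT}. The next lemma is needed only to show that such pairs exist: for any $b_n'>0$, it allows $b_n=(R/L_n)\exp(-1-b_n'L_n/R)$. An estimate of this quality appears in \cite[Section 10]{HMT}. The device of testing the inverse on a random vector comes from \cite{SST,BC}.

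\begin{lemma}\label{lem:lower}
Let $\m G\in\RR^{\mu\times L}$ be standard Gaussian with $L=\mu+R$ and $R\geq1$. For $b>0$,
\[
\PP\big(\sigma_\mu(\m G)\leq b\sqrt L\big)\leq(ebL/R)^R .
\]
\end{lemma}

\begin{proof}
Let $\m M=(\m G\m G^\top)^{-1}$. Then $\m M(1,1)^{-1/2}$ is the distance from the first row of $\m G$ to the span of the other rows, so it has the law of $\chi_{R+1}$. By rotation invariance, so does $(\m x^\top\m M\m x)^{-1/2}$ for each fixed unit vector $\m x$. Let $\m g\in\RR^\mu$ be standard Gaussian and independent of $\m G$. A leading unit eigenvector $\m u$ of $\m M$ gives $(\m u^\top\m g)^2\sigma_\mu(\m G)^{-2}\leq\m g^\top\m M\m g$. Raise this to the power $R/2$ and take expectations, first in $\m g$ on the left and first in $\m G$ on the right:
\[
\EE\chi_1^R\cdot\EE\sigma_\mu(\m G)^{-R}\leq\EE\chi_\mu^R\cdot\EE\chi_{R+1}^{-R}.
\]
By (\ref{eq:chi}), $\EE\chi_{R+1}^{-R}=1/\EE\chi_1^R$. The arithmetic-geometric mean inequality and Stirling's bound $\Gamma(x)\geq\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ give, respectively,
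\begin{gather*}
(\EE\chi_\mu^R)^2\leq\EE\chi_\mu^{2R}=\mu(\mu+2)\cdots(\mu+2R-2)\leq L^R,\\
(\EE\chi_1^R)^2\geq2(R+1)^Re^{-R-1}\geq(R/e)^R .
\end{gather*}
Thus $\EE\sigma_\mu(\m G)^{-R}\leq(e\sqrt L/R)^R$, and Markov's inequality completes the proof.
\end{proof}

The truncation of the sketch is handled by comparing it with one matrix of rank at most $\mu$. This comparison also underlies \cite{Amsel,Yes}. We state it in a form that does not refer to the sketched matrix.

\begin{lemma}\label{lem:key}
Let $\m Z=\m X\m G+\m Y$ with $\m G\in\RR^{\mu\times L}$ and $\mu\leq L$. If $\m P$ is an orthogonal projector with $\|\m P\m Z\|_F=\Delta_{\mu+1}(\m Z)$, then $\sigma_\mu(\m G)\|\m P\m X\|_F\leq2\|\m Y\|_F$.
\end{lemma}

\begin{proof}
Since ${\rm rank}(\m X\m G)\leq\mu$, (\ref{eq:EY}) gives $\|\m P\m Z\|_F\leq\|\m Y\|_F$. Hence
\[
\sigma_\mu(\m G)\|\m P\m X\|_F\leq\|\m P\m X\m G\|_F\leq\|\m P\m Z\|_F+\|\m P\m Y\|_F\leq2\|\m Y\|_F.\qedhere
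\]
\end{proof}

The splitting in Lemma \ref{lem:key} need not come from an SVD of $\m A_n$. We can therefore use the one that $\m A_n$ inherits from the input tensor.

\begin{theorem}\label{thm:det}
Run Algorithm \ref{alg} with $\m Z_n=\m A_n\Om_n$, where the $\Om_n$ are arbitrary matrices with $\sigma_{\mu_n}(\m V_n^\top\Om_n)>0$. Then
\begin{equation}\label{eq:det}
\|\cA-\cB\|_F^2\leq\sum_{n=1}^{N-1}\left(\varepsilon_n^2+\frac{4\|\m T_n\Om_n\|_F^2}{\sigma_{\mu_n}(\m V_n^\top\Om_n)^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sweep} and (\ref{eq:tail}), $\m A_n=(\m A_n\m V_n)\m V_n^\top+\m W_n^\top\m T_n$. The two terms have orthogonal row spaces because $\m T_n\m V_n=\m 0$, so
\[
\|\m P_n\m A_n\|_F^2\leq\|\m P_n\m A_n\m V_n\|_F^2+\varepsilon_n^2 .
\]
Lemma \ref{lem:key}, applied to $\m Z_n=(\m A_n\m V_n)(\m V_n^\top\Om_n)+\m W_n^\top\m T_n\Om_n$, gives
\[
\sigma_{\mu_n}(\m V_n^\top\Om_n)\,\|\m P_n\m A_n\m V_n\|_F\leq2\|\m T_n\Om_n\|_F .
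\]
Insert these two inequalities in (\ref{eq:split}).
\end{proof}

Nothing computed by the algorithm appears on the right of (\ref{eq:det}), so a union bound finishes the proof. Part (b) below contains \cite[Theorem 4.4]{CWY}. That theorem has the same $\alpha_n$ and the same probability, but its bound is $2\sum_n\alpha_n\varepsilon_n$, and it further assumes $(1+1/\ln\mu_n)\mu_n<L_n\leq\mu_{n-1}I_n$.

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg} with $\m Z_n=\m A_n\Om_n$, where each $\Om_n$ is standard Gaussian and different $\Om_n$ need not be independent. Let $b_n,b_n'>0$ satisfy {\rm(\ref{eq:b})}.
\begin{enumerate}
\item[{\rm(a)}] For any $t_n>0$, with probability at least $1-\sum_{n=1}^{N-1}(e^{-b_n'L_n}+e^{-t_n})$,
\begin{equation}\label{eq:main}
\|\cA-\cB\|_F^2\leq\sum_{n=1}^{N-1}\left(1+\frac{4(2L_n+4t_n)}{b_n^2L_n}\right)\varepsilon_n^2 .
\end{equation}
\item[{\rm(b)}] Let $L_n\leq J_n$, $\tau\geq1$, $a_n'>0$ and $a_n=6\tau\sqrt{a_n'+4}$. With probability at least $1-\sum_{n=1}^{N-1}(e^{-b_n'L_n}+e^{-a_n'J_n})$,
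\[
\|\cA-\cB\|_F\leq\sum_{n=1}^{N-1}\alpha_n\Delta_{\mu_n+1}(\m A_{([n])}),\qquad
\alpha_n=1+2\sqrt{\frac{a_n^2I_{n+1}\cdots I_N}{b_n^2(\mu_n+R)}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As $\m V_n$ is fixed and orthonormal, $\m V_n^\top\Om_n$ is standard Gaussian. By (\ref{eq:b}) and Lemma \ref{lem:upper}, the inequalities
\[
\sigma_{\mu_n}(\m V_n^\top\Om_n)^2>b_n^2L_n,\qquad\|\m T_n\Om_n\|_F^2\leq(2L_n+4t_n)\varepsilon_n^2
\]
hold for all $n$ with at least the probability in (a). Then (\ref{eq:det}) gives (\ref{eq:main}). For (b), take $t_n=a_n'J_n$. Since $2L_n+4t_n\leq(2+4a_n')J_n\leq a_n^2J_n$, the right side of (\ref{eq:main}) is at most $\sum_n\alpha_n^2\varepsilon_n^2\leq(\sum_n\alpha_n\varepsilon_n)^2$.
\end{proof}

\begin{remark}\label{rem:free}
The factor $\sqrt{I_{n+1}\cdots I_N}$ in $\alpha_n$ is unnecessary. For $\theta>1$, Lemma \ref{lem:lower} allows $b_n=R/(e\theta L_n)$ and $b_n'=(R/L_n)\ln\theta$. Take $t_n=L_n$ in {\rm(\ref{eq:main})} and use $1+24e^2<14^2$. With probability at least $1-\sum_{n=1}^{N-1}(\theta^{-R}+e^{-L_n})$,
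\[
\|\cA-\cB\|_F\leq14\,\theta\,\Big(\sum_{n=1}^{N-1}(1+\mu_n/R)^2\varepsilon_n^2\Big)^{1/2}.
\]
\end{remark}

\subsection{The case of the Khatri-Rao product of standard Gaussian matrices}

This subsection and the next are not used in the proof of Theorem \ref{thm:main}. Let $\Om_n=\Om_{n,n+1}\odot\dots\odot\Om_{n,N}$, with independent standard Gaussian factors $\Om_{n,m}\in\RR^{I_m\times L_n}$. Theorem \ref{thm:det} applies without change. We estimate its right side by isotropy and a lower singular value bound, as Cama\~no {\it et al.} \cite{CEMT} do for untruncated sketches. For this we quote a theorem of Oliveira, which the cited preprint states with the smaller constant $7$ in place of $9$.

\begin{theorem}[{see \cite[Theorem 3.1]{Oli}}]\label{thm:oli}
Let the columns of $\m G\in\RR^{\mu\times L}$ be independent copies of a vector $\m x$ with $\EE\m x\m x^\top=\m I$ and $\EE(\m v^\top\m x)^4\leq h^2\|\m v\|_2^4$ for all $\m v$, where $h>1$. For $0<\delta<1$, with probability at least $1-\delta$,
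\[
\sigma_\mu(\m G)^2\geq L\Big(1-9h\sqrt{(\mu+2\ln(2/\delta))/L}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:kr}
Let $0<\delta<1$ and $L_n\geq324\cdot3^{N-n}(\mu_n+2\ln(2/\delta))$ for each $n$. Run Algorithm \ref{alg} with $\m Z_n=\m A_n\Om_n$ and the Khatri-Rao matrices above. With probability at least $1-2(N-1)\delta$,
\[
\|\cA-\cB\|_F^2\leq(1+8/\delta)\sum_{n=1}^{N-1}\varepsilon_n^2 .
\]
\end{theorem}

\begin{proof}
A Kronecker product $\m w$ of $d$ independent standard Gaussian vectors satisfies $\EE\m w\m w^\top=\m I$ and $\EE(\m v^\top\m w)^4\leq3^d\|\m v\|_2^4$. To see the inequality, write $\m w=\m g\otimes\m w'$ and split $\m v$ into the corresponding blocks $\m v_i$. Given $\m w'$, the variable $\m v^\top\m w$ is centered Gaussian with variance $\sum_i(\m v_i^\top\m w')^2$. Minkowski's inequality and induction on $d$ then give
\[
\EE(\m v^\top\m w)^4=3\,\EE\Big(\sum_i(\m v_i^\top\m w')^2\Big)^2\leq3\cdot3^{d-1}\Big(\sum_i\|\m v_i\|_2^2\Big)^2 .
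\]
Theorem \ref{thm:oli} with $h^2=3^{N-n}$ shows that $\sigma_{\mu_n}(\m V_n^\top\Om_n)^2\geq L_n/2$, except with probability at most $\delta$. Since $\EE\|\m T_n\Om_n\|_F^2=L_n\varepsilon_n^2$, we also have $\|\m T_n\Om_n\|_F^2\leq L_n\varepsilon_n^2/\delta$, except with probability at most $\delta$. Insert these bounds in (\ref{eq:det}).
\end{proof}

\begin{remark}\label{rem:kr}
Whenever $\|\Om_n\|_2\leq u_n$ and $\sigma_{\mu_n}(\m V_n^\top\Om_n)\geq v_n>0$ for all $n$, {\rm(\ref{eq:det})} gives $\|\cA-\cB\|_F\leq\sum_n(1+2u_n/v_n)\varepsilon_n$. This is the form of the bound in {\rm\cite[Theorem 4.7]{CWY}}. The constants there are defined through the sub-Gaussian norm of a column of $\Om_n$. That norm is infinite for $N-n\geq2$, because a product of two or more independent $N(0,1)$ variables is not sub-Gaussian. We therefore do not claim the probability printed in that theorem.
\end{remark}

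\subsection{The case of the power scheme}

Here we do use the SVD of $\m A_n$ and the independence of the test matrices. The extra powers of the singular values cancel between the two sides of Lemma \ref{lem:key}, as in the usual analysis of subspace iteration (cf.\ \cite{Gu}). No lower bound on $\sigma_{\mu_n}(\m A_n)$ is required.

\begin{theorem}\label{thm:power}
If the $\Om_n$ are independent and standard Gaussian, then Theorem \ref{thm:main}{\rm(a)} holds for the sketch {\rm(\ref{eq:first})} with any $q\geq0$ and for the sketch {\rm(\ref{eq:second})} with any $q\geq1$.
\end{theorem}

\begin{proof}
Condition on the first $n-1$ steps, which fixes $\m A_n$. Split its thin SVD as $\m U_1\Sig_1\m S_1^\top+\m U_2\Sig_2\m S_2^\top$, where $\Sig_1$ holds the $\mu_n$ largest singular values. By (\ref{eq:EY}), $\|\Sig_2\|_F\leq\|\m A_n-\m A_n\m V_n\m V_n^\top\|_F\leq\varepsilon_n$. We have
\[
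\m Z_n=\m U_1\Sig_1^p\m G_1+\m U_2\Sig_2^p\m G_2,
\]
with $p=2q+1$ and $\m G_i=\m S_i^\top\Om_n$ for (\ref{eq:first}), and with $p=2q$ and $\m G_i=\m U_i^\top\Om_n$ for (\ref{eq:second}). In both cases $p\geq1$ and the $\m G_i$ are standard Gaussian. Put $s=\sigma_{\mu_n}(\m G_1)$ and $\sigma=\sigma_{\mu_n+1}(\m A_n)$. If $\sigma>0$, Lemma \ref{lem:key} gives
\[
s\,\sigma^{p-1}\|\m P_n\m U_1\Sig_1\|_F\leq s\|\m P_n\m U_1\Sig_1^p\|_F\leq2\|\Sig_2^p\m G_2\|_F\leq2\sigma^{p-1}\|\Sig_2\m G_2\|_F ,
\]
so $s\|\m P_n\m U_1\Sig_1\|_F\leq2\|\Sig_2\m G_2\|_F$. If $\sigma=0$, Lemma \ref{lem:key} gives $s\m P_n\m U_1\Sig_1^p=\m 0$, hence $s\m P_n\m U_1\Sig_1=\m 0$, and the same inequality holds. Therefore, almost surely,
\[
\|\m P_n\m A_n\|_F^2\leq\|\Sig_2\|_F^2+4\|\Sig_2\m G_2\|_F^2/s^2 .
\]
By (\ref{eq:b}) and Lemma \ref{lem:upper}, this exceeds the $n$-th term of (\ref{eq:main}) with conditional probability at most $e^{-b_n'L_n}+e^{-t_n}$. Take expectations, then a union bound over $n$, and use (\ref{eq:split}).
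\end{proof}

\begin{remark}\label{rem:second}
For {\rm(\ref{eq:second})} with $q=1$ and $L_n<\mu_{n-1}I_n$, the bound on $\|\cA-\cB\|_F$ printed in {\rm\cite[Theorem 4.9]{CWY}} is
\[
2\sum_{n=1}^{N-1}\gamma_n\,{\rm rank}(\m A_{([n])})\,\Delta_{\mu_n+1}(\m A_{([n])}\m A_{([n])}^\top),\qquad
\gamma_n=1+2\sqrt{\frac{a_n^2\mu_{n-1}I_n}{b_n^2L_n}} .
\]
If $\cA$ is replaced by $c\cA$, this expression is multiplied by $c^2$, while the error is at least $c\,\varepsilon_1$ by {\rm(\ref{eq:EY})}. So when $\varepsilon_1>0$, the printed bound fails for small $c>0$. Theorem \ref{thm:power} with $t_n=a_n'\mu_{n-1}I_n$ gives the corrected bound $\|\cA-\cB\|_F\leq\sum_n\gamma_n\varepsilon_n$, with the probability stated in {\rm\cite{CWY}} and for every $q\geq1$.
\end{remark}

\subsection{Comparison with the earlier proofs}
\label{sec:compare}

Table \ref{tab} lists the ingredients of the proof of \cite[Theorem 4.4]{CWY} and what replaces them. Each ingredient in its left column is quoted from, or proved with the help of, earlier papers.

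\begin{table}[htb]
\small\centering
\begin{tabular}{p{0.53\textwidth}|p{0.37\textwidth}}
The proof in \cite{CWY} & The present proof\\ \hline
Splitting of the error through an auxiliary matrix $\m F_n$ (Lemma 4.1 there) & One triangle inequality (Lemma \ref{lem:key})\\ \hline
Construction of $\m F_n$ from a block SVD and a pseudoinverse (Theorem 4.3 there) & Not needed\\ \hline
Singular value inequalities for products (Lemma 4.2 there) & Not needed\\ \hline
Comparison of the singular values of $\m A_n$ and $\m A_{([n])}$ & Not needed\\ \hline
Spectral norm of $\Om_n$ \cite{LPRT} & A scalar estimate (Lemma \ref{lem:upper})\\ \hline
Existence of $b_n,b_n'$ \cite{LPRT} & Explicit values (Lemma \ref{lem:lower})
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

The shortest alternative that we know would start from the matrix arguments of \cite{Amsel,Yes}, although those papers do not treat the TT problem. They already give bounds free of the matrix dimensions, and we claim no novelty for the content of Lemma \ref{lem:key} or of the two Gaussian lemmas. Both arguments split the sketched matrix by its own SVD. In Algorithm \ref{alg} that matrix is the random $\m A_n$. One would therefore condition on the earlier steps, decompose $\m A_n$, apply tail estimates for a Gaussian pseudoinverse, and compare the singular values of $\m A_n$ with those of $\m A_{([n])}$. Splitting along the fixed matrix $\m V_n$ removes the conditioning, the decomposition and the comparison. It is also the reason why Theorem \ref{thm:main} needs no independence between the steps.

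Bounds in terms of the singular vectors of the input unfoldings are known for streaming methods \cite{KVV,BV}, which sketch those unfoldings directly. Theorem \ref{thm:det} shows that a sequential sweep with truncated sketches admits such a bound as well.

\section{Conclusions}
\label{sec:concl}

For the fixed TT-rank problem, we derived the Gaussian error bound of Che, Wei and Yan from the Eckart-Young theorem, one triangle inequality and two elementary Gaussian estimates. The proof also shows that, for oversampling proportional to the ranks, the error is with high probability within a constant factor of the TT-SVD bound $(\sum_n\varepsilon_n^2)^{1/2}$. The same guarantee holds for any number $q$ of power iterations with Gaussian test matrices. It does not improve with $q$, and we have not quantified the gain from power iterations or treated them for Khatri-Rao test matrices.

{\small
\begin{thebibliography}{99}

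\bibitem{Amsel}
{\sc N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson}, {\em Quasi-optimal hierarchically semi-separable matrix approximation}, arXiv:2505.16937, 2025.

\bibitem{BV}
{\sc A.~Bucci and G.~Verzella}, {\em Randomized algorithms for streaming low-rank approximation in tree tensor network format}, arXiv:2412.06111, 2024.

\bibitem{BC}
{\sc P.~B\"urgisser and F.~Cucker}, {\em Smoothed analysis of Moore-Penrose inversion}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2769--2783.

\bibitem{CEMT}
{\sc C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp}, {\em Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189, 2025.

\bibitem{CDF}
{\sc P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa Justiniano}, {\em Linear-scaling tensor train sketching}, arXiv:2603.11009, 2026.

\bibitem{CWY20}
{\sc M.~Che, Y.~Wei, and H.~Yan}, {\em The computation of low multilinear rank approximations of tensors via power scheme and random projection}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~605--636.

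\bibitem{CWY}
{\sc M.~Che, Y.~Wei, and H.~Yan}, {\em Randomized algorithms for computing the tensor train approximation and their applications}, arXiv:2405.07147, 2024.

\bibitem{Gu}
{\sc M.~Gu}, {\em Subspace iteration randomization and singular value problems}, SIAM J. Sci. Comput., 37 (2015), pp.~A1139--A1173.

\bibitem{HMT}
{\sc N.~Halko, P.-G. Martinsson, and J.~A. Tropp}, {\em Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Review, 53 (2011), pp.~217--288.

\bibitem{HSW}
{\sc B.~Huber, R.~Schneider, and S.~Wolf}, {\em A randomized tensor train singular value decomposition}, in Compressed Sensing and its Applications, Springer, 2017, pp.~261--290.

\bibitem{KVV}
{\sc D.~Kressner, B.~Vandereycken, and R.~Voorhaar}, {\em Streaming tensor train approximation}, SIAM J. Sci. Comput., 45 (2023), pp.~A2610--A2631.

\bibitem{LPRT}
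{\sc A.~E. Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann}, {\em Smallest singular value of random matrices and geometry of random polytopes}, Adv. Math., 195 (2005), pp.~491--523.

\bibitem{MRT}
{\sc P.-G. Martinsson, V.~Rokhlin, and M.~Tygert}, {\em A randomized algorithm for the decomposition of matrices}, Appl. Comput. Harmon. Anal., 30 (2011), pp.~47--68.

\bibitem{Oli}
{\sc R.~I. Oliveira}, {\em The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903, 2013; journal version in Probab. Theory Related Fields, 166 (2016), pp.~1175--1194.

\bibitem{Ose}
{\sc I.~V. Oseledets}, {\em Tensor-train decomposition}, SIAM J. Sci. Comput., 33 (2011), pp.~2295--2317.

\bibitem{OT}
{\sc I.~V. Oseledets and E.~E. Tyrtyshnikov}, {\em TT-cross approximation for multidimensional arrays}, Linear Algebra Appl., 432 (2010), pp.~70--88.

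\bibitem{SST}
{\sc A.~Sankar, D.~A. Spielman, and S.-H. Teng}, {\em Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~446--476.

\bibitem{Yes}
{\sc A.~Yesypenko}, {\em Quasi-optimal randomized recovery of $\mathcal{H}^2$ matrices}, arXiv:2610.04574, 2026.

\end{thebibliography}
}
\end{document}
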